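\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumerate}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\noindent
{\Large \bf Maximal tail dependence and domination by independent risks}

\vspace*{6mm}

\noindent
\rule{\textwidth}{0.2mm}

\medskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{Abstract.}
Indices of maximal tail dependence are computed from probabilities of rectangles, whereas capital depends on far more general events. We prove that, under a positive dependence condition, rectangles suffice for comparing a portfolio with an independent one. The condition is that $\PP[U>z\mid U\le x]$ be non-decreasing in $x$ for every $z$. It holds for all extreme-value copulas and all copulas with MTP$_2$ densities. Under it, in every dimension, a bound on the probabilities of lower-left rectangles by a multiple of a product measure extends to all lower sets \textit{with the same multiple}. For bivariate copulas the condition is also necessary. When it holds, the maximal probability of Furman, Su and Zitikis determines exactly which proportional hazards loadings make an independent model prudent for all marginals and all non-decreasing aggregates. For $d$-variate extreme-value and MTP$_2$ Gaussian copulas, the best loading exponent is $\kappa_L^*/d$, where $\kappa_L^*$ is the index of maximal tail dependence.

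\noindent
\rule{\textwidth}{0.2mm}

\section{Introduction}
\label{sec-intro}

Solvency calculations are expected to err on the safe side, and the dependence between risks is one of their least certain inputs. Two common responses are
\begin{enumerate}[1)]
\item
to summarize extreme co-movements by an index of tail dependence (cf., e.g., Ledford and Tawn, 1996; McNeil et al., 2005; and references therein); and
\item
to calculate with independent risks after loading their distributions, for example with the proportional hazards transform $\bar F\mapsto \bar F^{\theta}$ of the decumulative distribution function (cf.\ Wang, 1995).
\end{enumerate}
A conservative index in 1) ought to tell us how much loading is needed in 2).

Let $U=(U_1,\dots,U_d)$, $d\ge 2$, be distributed according to a copula $C$, with small values of $U_i$ corresponding to large losses. The classical index $\kappa_L$ is the exponent at which the diagonal section $\delta(u):=C(u,\dots,u)$ decays. Furman et al.\ (2015) observed that the diagonal may miss the strongest co-movements, and they maximized over all rectangles of a given area instead. In $d$ dimensions, their maximal probability is
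\begin{equation}\label{pi}
\Pi^*(u):=\max\big\{C(x): x\in(0,1]^d,\ x_1\cdots x_d=u^d\big\},\quad 0<u\le 1 .
\end{equation}
A choice of maximizers $x^*(u)$ whose coordinates all tend to $0$ when $u\downarrow 0$ is a \textit{path of maximal dependence}. We set
\begin{equation}\label{kappa}
\kappa_L:=\liminf_{u\downarrow 0}\frac{\log\delta(u)}{\log u},\qquad
\kappa_L^*:=\liminf_{u\downarrow 0}\frac{\log\Pi^*(u)}{\log u},\qquad
\lambda_L^*:=\lim_{u\downarrow 0}\frac{\Pi^*(u)}{u},
\end{equation}
the last one when the limit exists. The first two agree with the usual definitions when $\delta$ and $\Pi^*$ are regularly varying.

These quantities have since been calculated (Furman et al., 2016), estimated (Sun et al., 2022), and expressed and extended by means of tail copulas (Koike et al., 2023; Koike et al., 2026a,b). Their original motivation, however, was prudence, for which Furman et al.\ (2015) offered numerical evidence. The difficulty in going further is that $\Pi^*$ sees only rectangles, and events such as ruin or a large aggregate loss are not rectangles. In the language of stochastic orders, $\Pi^*$ gives an orthant order, whereas prudence for all aggregates requires the much stronger usual stochastic order (cf.\ M\"uller and Stoyan, 2002).

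Our main result, Theorem \ref{th-main}, is that the two orders coincide when the riskier vector has independent coordinates and the other one is positively dependent in the sense of Definition \ref{def-lci}. No symmetry, smoothness or asymptotic assumption is needed, and no constant is lost.

In Section \ref{sec-main} we state this result, its converse, and its consequences for risk measures. Section \ref{sec-num} is a numerical illustration, and Section \ref{sec-ex} treats several families of copulas. Section \ref{sec-comp} interprets $\lambda_L^*$ and gives a condition under which the diagonal suffices. Gaussian and Archimedean copulas follow in Section \ref{sec-fe}, and open problems in Section \ref{sec-end}. The proofs are in Appendix \ref{app}.

\section{Rectangles, lower sets and related indices}
\label{sec-main}

Inequalities between vectors, including strict ones, are meant in every coordinate. Let $V=(V_1,\dots,V_d)$ have independent uniform coordinates. For $\theta>0$, the vector $V^{1/\theta}:=(V_1^{1/\theta},\dots,V_d^{1/\theta})$ has the distribution function $(x_1\cdots x_d)^\theta$. It represents the independent model with loaded marginals.

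\begin{definition}\label{def-m}\rm
A Borel set $B\subseteq[0,1]^d$ is a \textit{lower set} if $x\in B$ and $0\le y\le x$ imply $y\in B$. Given a copula $C$, we let $M_\theta\in[1,\infty]$ be the smallest constant such that
\begin{equation}\label{m-theta}
\PP[U\in B]\le M_\theta\,\PP[V^{1/\theta}\in B]\quad\textrm{for all lower sets } B .
\end{equation}
\end{definition}

Lower sets are the adverse events that remain adverse when losses grow. Hence $M_\theta$ is the largest factor by which the loaded independent model can understate the probability of such an event. If only rectangles $B=[0,x]$ are allowed, then the smallest constant is
\begin{equation}\label{k-theta}
K_\theta:=\sup_{0<u\le 1}\frac{\Pi^*(u)}{u^{d\theta}} .
\end{equation}
It is finite when $\theta<\kappa_L^*/d$ and infinite when $\theta>\kappa_L^*/d$. We always have $K_\theta\le M_\theta$, and the gap can be very large.

\begin{example}\label{ex-gap}\rm
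Let $d$ be even and $U=(V_1,1-V_1,\dots,V_{d/2},1-V_{d/2})$. Then $C(x)\le x_1\cdots x_d$, and so $K_1=1$. The lower set $\{x: x_{2j-1}+x_{2j}\le 1 \textrm{ for all } j\}$ has volume $2^{-d/2}$ and contains $U$ almost surely. Therefore $M_1\ge 2^{d/2}$.
\end{example}

The example suggests imposing some form of positive dependence. We formulate it for arbitrary marginals.

\begin{definition}\label{def-lci}\rm
A random vector $U$ in $[0,1]^d$, or its distribution function, is \textit{left corner increasing} (LCI) if, for every $z\in\mathbf{R}^d$, the function
\[
x\mapsto \PP[U>z\mid U\le x]
\]
is non-decreasing on the set where $\PP[U\le x]>0$.
\end{definition}

In words, the milder the distress that is known to have occurred, the likelier it is that any given group of risks has escaped a more severe one. This is a companion to the classical corner set conditions (cf.\ Harris, 1970; Nelsen, 2006).

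Recall that a function $h\ge 0$ is MTP$_2$, or TP$_2$ when it has two arguments, if $h(x)h(y)\le h(x\wedge y)h(x\vee y)$ for all $x$ and $y$. A random vector is associated if any two bounded non-decreasing functions of it have non-negative covariance.

\begin{proposition}\label{prop-class}
Each of the following conditions implies that $U$ is LCI:
\begin{enumerate}[\rm (i)]
\item $U$ is associated conditionally on every event $\{U\le x\}$ of positive probability;
\item $U$ has an MTP$_2$ density;
\item $U$ is distributed according to an extreme-value copula;
\item $d=2$ and $U$ is distributed according to a copula $C$ that is a TP$_2$ function.
\end{enumerate}
\end{proposition}

We now come to the main result.

\begin{theorem}\label{th-main}
Let $U$ be an LCI random vector in $[0,1]^d$, let $Y$ be a random vector in $[0,1]^d$ with independent and otherwise arbitrary coordinates, and let $K\in[1,\infty)$. The following statements are equivalent:
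\begin{enumerate}[\rm (a)]
\item $\PP[U\le x]\le K\,\PP[Y\le x]$ for all $x\in[0,1]^d$;
\item $\PP[U\in B]\le K\,\PP[Y\in B]$ for all lower sets $B$.
\end{enumerate}
When $K=1$, they are also equivalent to
\begin{enumerate}
\item[\rm (c)] $U$ and $Y$ can be constructed on one probability space so that $Y\le U$ almost surely.
\end{enumerate}
\end{theorem}

For bivariate copulas the assumption cannot be weakened.

\begin{theorem}\label{th-conv}
Let $U$ be distributed according to a copula $C$. If {\rm (a)} implies {\rm (b)} for all $Y$ and $K$ as in Theorem \ref{th-main}, then $C$ is TP$_2$ in every pair of its arguments. Consequently, when $d=2$, this implication holds for all $Y$ and $K$ if and only if $C$ is LCI, and if and only if $C$ is TP$_2$.
\end{theorem}

We next return to the indices. The first part of the following theorem is elementary, and Example \ref{ex-gap} shows that a factor exponential in $d$ is unavoidable there. Theorem \ref{th-main} removes this factor altogether.

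\begin{theorem}\label{th-index}
\begin{enumerate}[\rm (i)]
\item For every copula, $K_\theta\le M_\theta\le e^dK_\theta$, and so $\kappa_L^*/d=\sup\{\theta: M_\theta<\infty\}$.
\item For every LCI copula, $M_\theta=K_\theta$ for all $\theta>0$. Moreover, $U$ can be coupled with independent uniform variables $V_1,\dots,V_d$ so that
\begin{equation}\label{coupling}
U_i\ge V_i^{1/\theta}\quad\textrm{for all } i \textrm{ almost surely}
\end{equation}
if and only if
\[
\theta\le\theta^*:=\inf_{0<u<1}\frac{\log\Pi^*(u)}{d\log u}.
\]
\end{enumerate}
\end{theorem}

Note that $\theta^*\le\kappa_L^*/d$, with equality if and only if $\Pi^*(u)\le u^{\kappa_L^*}$ for all $u$.

To pass to risk measures, let the losses $X=(X_1,\dots,X_d)$ satisfy $\PP[X>s]=C(\bar F_1(s_1),\dots,\bar F_d(s_d))$, so that $C$ is their survival copula. Let $X^{(\theta)}$ have independent coordinates with the decumulative distribution functions $\bar F_1^{\theta},\dots,\bar F_d^{\theta}$. We write $\mathrm{VaR}_q$ for the lower $q$-quantile and $\mathrm{TVaR}_q:=(1-q)^{-1}\int_q^1\mathrm{VaR}_r\,dr$.

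\begin{corollary}\label{cor-risk}
Let $C$ be LCI and $K_\theta<\infty$. For arbitrary marginals and every non-decreasing Borel function $f:\mathbf{R}^d\to\mathbf{R}$,
\begin{equation}\label{tail}
\PP[f(X)>t]\le K_\theta\,\PP[f(X^{(\theta)})>t]\quad\textrm{for all } t .
\end{equation}
Hence, for $q\in(0,1)$ and $q':=1-(1-q)/K_\theta$,
\[
\mathrm{VaR}_q[f(X)]\le \mathrm{VaR}_{q'}[f(X^{(\theta)})]
\quad\textrm{and}\quad
\mathrm{TVaR}_q[f(X)]\le \mathrm{TVaR}_{q'}[f(X^{(\theta)})],
\]
where $q'=q$ when $\theta\le\theta^*$. For any fixed continuous marginals, no smaller constant makes (\ref{tail}) true for all such $f$.
\end{corollary}

Sums, reinsurance layers, largest-claims covers and the maximal deficit of a surplus process are all covered at once.

Before turning to examples, we place Theorem \ref{th-main} among earlier results. The closest work known to us is that of Liggett and Steif (2006) on $\{0,1\}$-valued variables. They showed that the probabilities of seeing only zeros decide domination of an i.i.d.\ field in two cases: for translation-invariant fields on integer lattices with the `downward FKG' property, which is condition (i) of Proposition \ref{prop-class}, and for finite exchangeable MTP$_2$ vectors. For $\{0,1\}$-valued vectors, Theorem \ref{th-main} gives such a criterion without any symmetry, with unequal marginals, and with any $K$.

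The classical sufficient conditions for stochastic domination compare conditional distributions given the exact values of other coordinates (cf., e.g., Holley, 1974; M\"uller and Stoyan, 2002). They do not give (\ref{coupling}) even for the bivariate Gaussian copula (Section \ref{sec-gauss}). Without dependence assumptions, Li (2026) has shown that a random set whose inclusion probabilities are at most those of a Bernoulli sample is covered by two coupled such samples, and Fang and Wang (2026) have obtained domination by one sample after random thinning. Theorem \ref{th-main} needs neither a second sample nor thinning.

\section{Numerical illustration}
\label{sec-num}

Consider two Pareto-II losses with $\bar F(s)=(1+s)^{-4}$, $s\ge 0$, and the Marshall-Olkin copula
\[
C_{a,b}(x_1,x_2)=\min(x_1^{1-a}x_2,\;x_1x_2^{1-b}).
\]
We borrow the parameters from Furman et al.\ (2015), but we use $C_{a,b}$ as the survival copula, so that its lower tail describes large losses. They showed that $\kappa_L=2-\min\{a,b\}$ and that $\Pi^*(u)=u^{\kappa_L^*}$ with $\kappa_L^*=2-2ab/(a+b)$.

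This is an extreme-value copula, and $\theta^*=\kappa_L^*/2$. Therefore two independent Pareto-II losses with unit scale and a common shape parameter dominate the portfolio if and only if that parameter is at most $4\theta^*=2\kappa_L^*$.

The diagonal would suggest the shape parameter $2\kappa_L$ instead. The resulting model assigns the probability $u^{\kappa_L}$ to the maximal rectangle whose true probability is $\pi=u^{\kappa_L^*}$. It thus understates $\pi$ by the factor $\pi^{1-\kappa_L/\kappa_L^*}$, which is reported in Table \ref{tbl}. In the two asymmetric cases, the factor grows without bound when $\pi\downarrow 0$.

\begin{table}[h!]
\centering
\caption{Prudent and diagonal-based shape parameters when $a=0.3529$.}\bigskip
\begin{tabular}{c|c|c|c|c}
\hline\hline
 & \multicolumn{2}{c|}{Shape parameter} & \multicolumn{2}{c}{Understatement factor}\\
$b$ & $2\kappa_L^*$ & $2\kappa_L$ & $\pi=0.005$ & $\pi=0.0001$\\
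\hline\hline
$0.7500$ & $3.04$ & $3.29$ & $1.56$ & $2.16$\\
$0.5000$ & $3.17$ & $3.29$ & $1.23$ & $1.42$\\
$0.3529$ & $3.29$ & $3.29$ & $1.00$ & $1.00$\\
\hline\hline
\end{tabular}
\label{tbl}
\end{table}

\section{Examples}
\label{sec-ex}

\subsection{Extreme-value copula}

Let $C(x)=\exp\{-\ell(-\log x_1,\dots,-\log x_d)\}$, where $\ell$ is a stable tail dependence function. Since $\ell$ is homogeneous of order one, $\Pi^*(u)=u^{\kappa_L^*}$ for all $u$, and
\[
\theta^*=\frac{\kappa_L^*}{d}=\min\{\ell(w): w\ge 0,\ w_1+\dots+w_d=1\}.
\]
By Proposition \ref{prop-class} and Theorem \ref{th-index}, coupling (\ref{coupling}) exists if and only if $\theta\le\kappa_L^*/d$. At the critical exponent, the independent model is prudent on every lower set and exact on every maximal rectangle.

\subsection{Generalized Clayton copula}

For $\gamma_0>0$, $\gamma_1\ge 0$ and $\tilde\gamma_1=\gamma_0+\gamma_1$, let
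\[
C(x_1,x_2)=x_1^{\gamma_1/\tilde\gamma_1}\big(x_1^{-1/\tilde\gamma_1}+x_2^{-1/\gamma_0}-1\big)^{-\gamma_0}.
\]
The mixed derivative of $\log C$ is positive, and so $C$ is TP$_2$. Furman et al.\ (2015) found that $\kappa_L^*=1+\gamma_1/(\gamma_1+2\gamma_0)$. This is also the index of $C_{a,1}$ with $a=\gamma_0/\tilde\gamma_1$. Since $C\le C_{a,1}$, we have $\Pi^*(u)\le u^{\kappa_L^*}$ for all $u$. Hence coupling (\ref{coupling}) exists if and only if $\theta\le\kappa_L^*/2$. No formula for the path is needed.

\subsection{Farlie-Gumbel-Morgenstern copula}
\label{sec-fgm}

Let $C(x)=x_1\cdots x_d\,\big(1+\alpha\prod_i(1-x_i)\big)$ with $\alpha\in(0,1]$. Differentiating $\log C$ shows that $C$ is TP$_2$ in every pair of arguments.

When $d=2$, we have $\Pi^*(u)=u^2(1+\alpha(1-u)^2)$, and so $\kappa_L^*=2$ and $M_1=1+\alpha$. Here the constant in Corollary \ref{cor-risk} cannot be dropped at the critical exponent.

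When $d=3$, the conclusion of Theorem \ref{th-main} fails. Fix $p\in(1/2,1)$ and put $\varepsilon=\alpha p^3(1-p)^3$. Let $Y_1,Y_2,Y_3\in\{0,p\}$ be independent and equal to $0$ with the probabilities $p$, $p$ and $p+\varepsilon/p^2$. The coordinates of $U$ are pairwise independent and $C(p,p,p)=p^3+\varepsilon$, so that (a) holds with $K=1$. However, for $B=\{x:\min_i x_i<p\}$,
\[
\PP[U\in B]-\PP[Y\in B]=\varepsilon-\varepsilon(1-p)^2/p^2>0 .
\]
Thus the necessary condition of Theorem \ref{th-conv} is not sufficient in three dimensions.

\section{Lower-tail dependence comparisons}
\label{sec-comp}

The constant $K_\theta$ involves the whole copula. When attention is confined to events deep in the joint tail, it is replaced by the asymptotic constant of $\Pi^*$.

\begin{theorem}\label{th-tail}
Let $C$ be an LCI copula that has a path of maximal dependence. For every $\theta>0$,
\[
\lim_{\varepsilon\downarrow 0}\ \sup_{B\subseteq[0,\varepsilon]^d}\frac{\PP[U\in B]}{\PP[V^{1/\theta}\in B]}
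=\limsup_{u\downarrow 0}\frac{\Pi^*(u)}{u^{d\theta}},
\]
where the supremum is over lower sets of positive volume.
\end{theorem}

For $\theta=1/d$, the right-hand side is $\lambda_L^*$ whenever this index exists. More generally, suppose that two copulas as in the theorem have maximal probabilities asymptotic to $c_1^*u^{\kappa}$ and $c_2^*u^{\kappa}$. Furman et al.\ (2015) compare them by the ratio $c_1^*/c_2^*$. With $\theta=\kappa/d$, the theorem identifies this ratio with the ratio of their worst understatement factors over all lower sets in the joint tail.

We can also compare the maximal indices with the classical ones. Call $C$ \textit{transitive} if it is invariant under a group of permutations of the coordinates that can move any coordinate to any other. Exchangeable copulas are transitive.

\begin{theorem}\label{th-sym}
Let $C$ be a transitive LCI copula. Then $U$ can be coupled with i.i.d.\ variables $Y_1,\dots,Y_d$ having the distribution function $\delta^{1/d}$ so that $Y\le U$ almost surely. Moreover, $K_\theta=\sup_u\delta(u)/u^{d\theta}$ for all $\theta>0$, and $\kappa_L^*=\kappa_L$.
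\end{theorem}

The choice $\delta^{1/d}$ is the best possible, because any common distribution function $G$ of such $Y_i$ must satisfy $G^d\ge\delta$.

For distinct $a,b\in(0,1]$, the mixture $(C_{a,b}+C_{b,a})/2$ is exchangeable and positively quadrant dependent, and it has $\kappa_L^*<\kappa_L$ (Furman et al., 2015). It is therefore not LCI. In view of Theorem \ref{th-conv}, positive quadrant dependence cannot replace the assumption of Theorem \ref{th-main}.

\section{Further examples}
\label{sec-fe}

\subsection{Gaussian copula}
\label{sec-gauss}

Let $U_i=\Phi(N_i)$, where $\Phi$ is the standard normal distribution function and $N$ is a centred Gaussian vector with unit variances and a non-singular correlation matrix $\Sigma$. Assume that the off-diagonal entries of $\Sigma^{-1}$ are non-positive. Then the density is MTP$_2$ and the entries of $\Sigma$ are non-negative. Let $\sigma$ be the largest eigenvalue of $\Sigma$. We show in Appendix \ref{app} that
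\begin{equation}\label{gauss}
\theta^*=\frac{\kappa_L^*}{d}=\frac{1}{\sigma}.
\end{equation}
Hence there is a coupling with independent uniform variables such that
\[
\Phi(N_i)\ge V_i^{\sigma}\quad\textrm{for all } i \textrm{ almost surely},
\]
and no smaller power will do. This cannot be obtained by bounding conditional distributions. Already for $d=2$ and a positive correlation, the law of $U_2$ given $U_1=u$ collapses to $0$ when $u\downarrow 0$.

For example, let successive claims have a common $\bar F$ and the autoregressive Gaussian copula with $\Sigma_{ij}=r^{|i-j|}$, $0\le r<1$. The assumption holds, and $\sigma\le(1+r)/(1-r)$ for every $d$. For any initial capital and deterministic premiums, the ruin probability over any horizon is therefore at most that for i.i.d.\ claims with the decumulative distribution function $\bar F^{(1-r)/(1+r)}$.

\subsection{Archimedean copula}

Let $C(x)=\psi^{-1}(\psi(x_1)+\dots+\psi(x_d))$ with completely monotone $\psi^{-1}$. This covers the positively dependent Clayton, Frank, Gumbel and Joe copulas. The density is MTP$_2$ (M\"uller and Scarsini, 2005), and Theorem \ref{th-sym} applies. Thus a portfolio with this survival copula is almost surely dominated by independent losses with the decumulative distribution functions $G(\bar F_i)$, where
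\[
G(u)=\big\{\psi^{-1}(d\,\psi(u))\big\}^{1/d}.
\]

\section{Concluding notes}
\label{sec-end}

For LCI copulas, the rectangles that define maximal tail dependence are the hardest test of a loaded independent model. A model that passes this test is prudent for every non-decreasing aggregate, in any dimension. Since one model serves all aggregates, it may well be very conservative for a particular one.

Two questions remain open. First, for $d\ge 3$ we have a sufficient condition and a different necessary one, and we do not know the exact class of copulas for which (a) always implies (b). Second, we do not know whether the coupling of Section \ref{sec-gauss} exists for every Gaussian copula with non-negative correlations.

\section*{References}
\def\hang{\hangindent=\parindent\noindent}

\hang
\textsc{Chen, W.-K., Dafnis, N. and Paouris, G.} (2015) Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \textit{Advances in Mathematics} 280, 643--689.

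\hang
\textsc{Edmonds, J.} (1970) Submodular functions, matroids, and certain polyhedra. In: \textit{Combinatorial Structures and their Applications}, pp.\ 69--87. Gordon and Breach, New York.

\hang
\textsc{Fang, X. and Wang, T.} (2026) A note on a result of Chen Li: the thinning problem via the kernel method. arXiv:2609.18458.

\hang
\textsc{Furman, E., Kuznetsov, A., Su, J. and Zitikis, R.} (2016) Tail dependence of the Gaussian copula revisited. \textit{Insurance: Mathematics and Economics} 69, 97--103.

\hang
\textsc{Furman, E., Su, J. and Zitikis, R.} (2015) Paths and indices of maximal tail dependence. \textit{ASTIN Bulletin} 45, 661--678. arXiv:1405.1326.

\hang
\textsc{Harris, R.} (1970) A multivariate definition for increasing hazard rate distribution functions. \textit{Annals of Mathematical Statistics} 41, 713--717.

\hang
\textsc{Holley, R.} (1974) Remarks on the FKG inequalities. \textit{Communications in Mathematical Physics} 36, 227--231.

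\hang
\textsc{Kamae, T., Krengel, U. and O'Brien, G.L.} (1977) Stochastic inequalities on partially ordered spaces. \textit{Annals of Probability} 5, 899--912.

\hang
\textsc{Karlin, S. and Rinott, Y.} (1980) Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \textit{Journal of Multivariate Analysis} 10, 467--498.

\hang
\textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026a) Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

\hang
\textsc{Koike, T., Hofert, M. and Tsunekawa, H.} (2026b) Measuring multivariate maximal tail dependence. arXiv:2605.25766.

\hang
\textsc{Koike, T., Kato, S. and Hofert, M.} (2023) Measuring non-exchangeable tail dependence using tail copulas. \textit{ASTIN Bulletin} 53, 466--487.

\hang
\textsc{Ledford, A.W. and Tawn, J.A.} (1996) Statistics for near independence in multivariate extreme values. \textit{Biometrika} 83, 169--187.

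\hang
\textsc{Li, C.} (2026) On $p$-spread measures. arXiv:2609.08967.

\hang
\textsc{McNeil, A.J., Frey, R. and Embrechts, P.} (2005) \textit{Quantitative Risk Management.} Princeton University Press, Princeton.

\hang
\textsc{M\"uller, A. and Scarsini, M.} (2005) Archimedean copulae and positive dependence. \textit{Journal of Multivariate Analysis} 93, 434--445.

\hang
\textsc{M\"uller, A. and Stoyan, D.} (2002) \textit{Comparison Methods for Stochastic Models and Risks.} Wiley, Chichester.

\hang
\textsc{Nelsen, R.B.} (2006) \textit{An Introduction to Copulas.} (Second Edition.) Springer, New York.

\hang
\textsc{Resnick, S.I.} (1987) \textit{Extreme Values, Regular Variation, and Point Processes.} Springer, New York.

\hang
\textsc{Sun, N., Yang, C. and Zitikis, R.} (2022) Tail maximal dependence in bivariate models: estimation and applications. arXiv:2207.13248.

\hang
\textsc{Wang, S.} (1995) Insurance pricing and increased limits ratemaking by proportional hazards transforms. \textit{Insurance: Mathematics and Economics} 17, 43--54.

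\appendix
\section{Appendix: proofs}
\label{app}

Theorem \ref{th-main} rests on a lemma about a random subset $W$ of a finite set $E$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. For $S,T\subseteq E$, let
\[
\rho(S):=\PP[S\subseteq W]\quad\textrm{and}\quad
a_T(S):=\PP[W\cap T=\emptyset\mid S\subseteq W],
\]
the latter when $\rho(S)>0$. A family of subsets of $E$ is \textit{increasing} if it is closed under taking supersets.

\begin{lemma}\label{lem}
Let $K\ge 1$, and let the random set $Z\subseteq E$ contain each $j\in E$ independently with probability $p_j\in[0,1]$. Suppose that, for all $S,S',T\subseteq E$,
\begin{equation}\label{a1}
a_T(S')\le a_T(S)\quad\textrm{whenever } S\subseteq S' \textrm{ and } \rho(S')>0,
\end{equation}
and
\begin{equation}\label{a2}
\rho(S)\le K\prod_{j\in S}p_j .
\end{equation}
Then $\PP[W\in\mathcal{U}]\le K\,\PP[Z\in\mathcal{U}]$ for every increasing family $\mathcal{U}$.
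\end{lemma}

The idea is to enlarge $W$ stochastically, keeping both assumptions, until one element becomes independent of the others. The uncrossing of tight sets in Step 3 is a standard device for submodular functions (cf.\ Edmonds, 1970).

\begin{proof}[Proof of Lemma \ref{lem}]
We use induction on $|E|$, the case $E=\emptyset$ being trivial.

\medskip\noindent
\textit{Step 1: an independent element.} Suppose that, for some $i$, the event $\{i\in W\}$ is independent of $W-i$, and let $q$ be its probability. Put
\[
m_0=\PP[Z-i\in\mathcal{U}]\quad\textrm{and}\quad m_1=\PP[Z+i\in\mathcal{U}],
\]
so that $m_0\le m_1$ and $\PP[Z\in\mathcal{U}]=p_im_1+(1-p_i)m_0$. Let $K'=K$ if $q\le p_i$, and $K'=Kp_i/q$ otherwise.

The subset $W-i$ of $E-i$ satisfies (\ref{a1}). It also satisfies (\ref{a2}) with the constant $K'$, because $\rho(S+i)=q\rho(S)$ for $S\subseteq E-i$. The choice $S=\emptyset$ shows that $K'\ge 1$. By independence and the induction hypothesis,
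\[
\PP[W\in\mathcal{U}]\le K'\big(qm_1+(1-q)m_0\big).
\]
This is at most $K\,\PP[Z\in\mathcal{U}]$. Indeed, when $q\le p_i$ we use $m_0\le m_1$, and when $q>p_i$ we use $K'q=Kp_i$ and $K'(1-q)\le K(1-p_i)$.

\medskip\noindent
\textit{Step 2: an extremal law.} By Step 1 we may assume that $\rho(\{j\})>0$ for all $j$. For $T=\{j\}$, condition (\ref{a1}) says that
\begin{equation}\label{ratio}
\rho(S+j)/\rho(S)\quad\textrm{is non-decreasing in } S
\end{equation}
wherever it is defined. In particular $\rho(S+j)\ge\rho(S)\rho(\{j\})$, and so $\rho$ is positive everywhere. Applying (\ref{ratio}) to the elements of $S\setminus T$ one at a time gives
\begin{equation}\label{super}
\rho(S)\rho(T)\le\rho(S\cup T)\rho(S\cap T).
\end{equation}

Consider all laws that satisfy (\ref{a1}) and (\ref{a2}) and give every increasing family at least the probability that the law of $W$ gives it. Their inclusion probabilities are at least $\rho(E)>0$, and so they form a non-empty compact set. Choose one that maximizes the expected cardinality. It suffices to prove the lemma for this law, and from now on $W$, $\rho$ and $a_T$ refer to it. Statements (\ref{ratio}) and (\ref{super}) remain valid. We shall show that Step 1 applies.

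\medskip\noindent
\textit{Step 3: choice of the element.} Call a set \textit{tight} if equality holds for it in (\ref{a2}). If no proper subset of $E$ is tight, take any $i\in E$. Otherwise let $S_0$ be maximal among the tight proper subsets, and take $i\notin S_0$. Put
\[
q:=\rho(E)/\rho(E-i)\in(0,1].
\]
We claim that
\begin{equation}\label{tight}
\rho(T)=q\,\rho(T-i)\quad\textrm{for every tight set } T\ni i .
\end{equation}
For $T=E$ this is the definition of $q$. If $T\ne E$, then $S_0$ exists, and (\ref{super}) and (\ref{a2}) give
\[
\rho(S_0)\rho(T)\le\rho(S_0\cup T)\rho(S_0\cap T)\le K^2\prod_{j\in S_0}p_j\prod_{j\in T}p_j=\rho(S_0)\rho(T).
\]
Equality therefore holds throughout. Hence $S_0\cup T$ is tight, and it equals $E$ by the maximality of $S_0$. Applying (\ref{super}) to the pairs $(S_0,T-i)$ and $(E-i,T)$, we obtain
\[
\frac{\rho(S_0)}{\rho(S_0\cap T)}\le\frac{\rho(E-i)}{\rho(T-i)}\le\frac{\rho(E)}{\rho(T)} .
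\]
We have just seen that the two outer ratios are equal. So all three are equal, which proves (\ref{tight}).

\medskip\noindent
\textit{Step 4: resampling.} For $t\in(0,1)$, define $W^t$ as follows, using independent randomization. With probability $1-t$, let $W^t=W$. With probability $t$, decide the membership of $i$ afresh, including it with probability $q$. Let $\rho^t$ and $a_T^t$ refer to $W^t$. We check that, for small $t$, its law belongs to the compact set of Step 2.

First, $\rho^t(S)=\rho(S)$ when $i\notin S$, and
\[
\rho^t(S)=(1-t)\rho(S)+tq\,\rho(S-i)\quad\textrm{when } i\in S .
\]
By (\ref{tight}), nothing changes on tight sets. Hence $W^t$ satisfies (\ref{a2}) for all sufficiently small $t$.

Second, for $A\subseteq E-i$, put
\[
D(A):=q\,\PP[W-i=A]-\PP[W=A+i].
\]
With $T=E\setminus(A+i)$, statements (\ref{ratio}) and (\ref{a1}) give
\[
\PP[W=A+i]=\rho(A+i)\,a_T(A+i)\le q\,\rho(A)\,a_T(A)=q\,\PP[W-i=A],
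\]
and so $D(A)\ge 0$. Consequently, for every increasing family $\mathcal{V}$,
\[
\PP[W^t\in\mathcal{V}]-\PP[W\in\mathcal{V}]
=t\sum_{A\subseteq E-i:\ A\notin\mathcal{V},\ A+i\in\mathcal{V}}D(A)\ge 0 .
\]

Third, we verify (\ref{a1}) for $W^t$. It is enough to show that $a_T^t(S+j)\le a_T^t(S)$ for $j\notin S$. The left-hand side vanishes if $T$ meets $S+j$, and so we assume that it does not. If $i\notin T\cup(S+j)$, then both sides are as for $W$. If $i\in T$, then on sets not containing $i$ we have
\[
a_T^t=(1-t)\,a_T+t(1-q)\,a_{T-i},
\]
which is non-increasing. There remains the case $i\in S+j$, where $i\notin T$. For every $R\ni i$ we then have
\[
a_T^t(R)=w(R)\,a_T(R)+(1-w(R))\,a_T(R-i),
\]
where
\[
w(R):=\frac{(1-t)\rho(R)}{(1-t)\rho(R)+tq\,\rho(R-i)}
\]
is non-decreasing in $R$ by (\ref{ratio}). If $j=i$, this gives $a_T^t(S+i)\le a_T(S)=a_T^t(S)$. If $i\in S$, then
\begin{align*}
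a_T^t(S+j)&\le w(S+j)\,a_T(S)+(1-w(S+j))\,a_T(S-i)\\
&\le w(S)\,a_T(S)+(1-w(S))\,a_T(S-i)=a_T^t(S),
\end{align*}
where the second inequality uses $w(S+j)\ge w(S)$ and $a_T(S)\le a_T(S-i)$.

\medskip\noindent
\textit{Step 5: conclusion.} By the extremal choice of $W$, for small $t>0$,
\[
0\ge\EE|W^t|-\EE|W|=t\sum_{A\subseteq E-i}D(A).
\]
Thus $D(A)=0$ for all $A$, which means that $\{i\in W\}$ is independent of $W-i$. Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
Clearly (b) implies (a). When $K=1$, the equivalence of (b) and (c) is Strassen's theorem (cf.\ Kamae et al., 1977). We assume (a) and prove (b).

Let $t_k=1-k/n$ for $0\le k\le n$. Suppose first that $B$ is a union of closed rectangles $[0,x]$ whose corners $x$ have coordinates among the $t_k$. Put
\[
E=\{1,\dots,d\}\times\{1,\dots,n\},\qquad W=\{(i,k)\in E: U_i\le t_k\},
\]
and $p_{(i,k)}=\PP[Y_i\le t_k]/\PP[Y_i\le t_{k-1}]$, with $0/0:=0$.

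For $S\subseteq E$, let $k_i$ be the largest $k$ with $(i,k)\in S$, or $0$ if there is none, and let $x(S)=(t_{k_1},\dots,t_{k_d})$. Then $\{S\subseteq W\}=\{U\le x(S)\}$, and $x(S)$ is non-increasing in $S$. Also $\{W\cap T=\emptyset\}=\{U>z\}$, where $z_i$ is the largest $t_k$ with $(i,k)\in T$, or $-1$ if there is none. Hence the LCI property gives (\ref{a1}). Statement (a) gives (\ref{a2}), because
\[
\rho(S)\le K\prod_{i=1}^d\PP[Y_i\le t_{k_i}]=K\prod_{i=1}^d\prod_{k=1}^{k_i}p_{(i,k)}\le K\prod_{j\in S}p_j .
\]

For $A\subseteq E$, let $L_i(A)$ be the largest $k\ge 0$ such that $(i,1),\dots,(i,k)$ all belong to $A$, and put $y(A)=(t_{L_1(A)},\dots,t_{L_d(A)})$. The family $\mathcal{U}=\{A: y(A)\in B\}$ is increasing. The vector $y(W)$ is $U$ rounded up to the grid. The variables $L_i(Z)$ are independent with $\PP[L_i(Z)\ge k]=\PP[Y_i\le t_k]$, and so $y(Z)$ is distributed as $Y$ rounded up to the grid. Rounding up does not affect membership of $B$. Lemma \ref{lem} therefore gives (b) for this $B$.

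Next let $B$ be a compact lower set. The sets $\bigcup_{x\in B}[0,\lceil 2^mx\rceil/2^m]$ are of the form just treated, and they decrease to $B$ when $m\to\infty$. Hence (b) holds for $B$.

Finally, let $B$ be any lower set and $H\subseteq B$ be compact. The set $\bigcup_{x\in H}[0,x]$ is a compact lower set lying between $H$ and $B$, and so $\PP[U\in H]\le K\,\PP[Y\in B]$. Inner regularity of the law of $U$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-class}]
(i) Let $x'\le x$ and $\PP[U\le x']>0$. Given $U\le x$, the increasing event $\{U>z\}$ and the decreasing event $\{U\le x'\}$ are non-positively correlated. That is, $\PP[U>z\mid U\le x']\le\PP[U>z\mid U\le x]$.

(ii) The restriction of an MTP$_2$ density to $[0,x]$ is MTP$_2$, and vectors with MTP$_2$ densities are associated (Karlin and Rinott, 1980). Hence (i) applies.

(iii) Every positive power of $C$ is a distribution function. The same is then true of $y\mapsto C(y\wedge x)/C(x)$, and so the conditional law is max-infinitely divisible. Such laws are associated (Resnick, 1987, Chapter 5), and (i) applies.

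(iv) We may assume that $z\ge 0$. The conditional probability is zero unless $x>z$, in which case it equals
\[
1-\frac{C(x_1,z_2)}{C(x_1,x_2)}-\frac{C(z_1,x_2)-C(z_1,z_2)}{C(x_1,x_2)} .
\]
The first fraction is non-increasing in $x_1$ by the TP$_2$ property. So is the second, whose numerator is non-negative and free of $x_1$. The argument for $x_2$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-conv}]
Suppose that $C$ is not TP$_2$ in, say, its first two arguments. Then there are $y\in(0,1]^d$, $s\in(0,y_1)$ and $t\in(0,y_2)$ such that the numbers
\[
c=C(y),\qquad \alpha=C(s,y_2,y_3,\dots,y_d)/c,\qquad \beta=C(y_1,t,y_3,\dots,y_d)/c
\]
are positive and $C(s,t,y_3,\dots,y_d)<c\alpha\beta$. Put $\varepsilon=c\alpha\beta$ and $K=c/\varepsilon^d\ge 1$.

Let the independent variables $Y_i$ equal $y_i$ with probability $1-\varepsilon$. The remaining mass is placed as follows: $Y_1$ has the masses $\varepsilon\alpha$ at $0$ and $\varepsilon(1-\alpha)$ at $s$; $Y_2$ has the masses $\varepsilon\beta$ at $0$ and $\varepsilon(1-\beta)$ at $t$; and every other $Y_i$ has the mass $\varepsilon$ at $0$.

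If $x_i\ge y_i$ for some $i$, then $K\,\PP[Y\le x]\ge K\varepsilon^{d-1}\alpha\beta=1$. If $x<y$, then
\[
K\,\PP[Y\le x]=c\,\alpha^{\mathbf{1}\{x_1<s\}}\beta^{\mathbf{1}\{x_2<t\}}\ge C(x).
\]
Thus (a) holds. For the lower set $B=\{x<y: x_1<s \textrm{ or } x_2<t\}$, however,
\[
\PP[U\in B]=c\alpha+c\beta-C(s,t,y_3,\dots,y_d)>c(\alpha+\beta-\alpha\beta)=K\,\PP[Y\in B],
\]
and so (b) fails. When $d=2$, Proposition \ref{prop-class}(iv) and Theorem \ref{th-main} close the circle of implications.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-index}]
By (\ref{pi}), $K_\theta$ is the smallest constant with $C(x)\le K_\theta(x_1\cdots x_d)^\theta$ for all $x\in(0,1]^d$. Hence $K_\theta\le M_\theta$, and $K_\theta=1$ if and only if $\theta\le\theta^*$. Part (ii) is now Theorem \ref{th-main} with $Y=V^{1/\theta}$.

For the upper bound in part (i), let $K_\theta<\infty$ and put $U_i'=U_i^\theta e^{-\eta_i}$, where $\eta_1,\dots,\eta_d$ are uniform on $[0,1]$ and independent of each other and of $U$. The density of $U'$ at $y\in(0,1]^d$ is
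\[
\frac{\PP[\,y_i\le U_i^\theta\le ey_i \textrm{ for all } i\,]}{y_1\cdots y_d}\le e^dK_\theta .
\]
Since $(U')^{1/\theta}\le U$, every lower set $B$ satisfies
\[
\PP[U\in B]\le\PP[(U')^{1/\theta}\in B]\le e^dK_\theta\,\PP[V^{1/\theta}\in B]. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-risk}]
For $x\in(0,1)^d$, let $Q(x)$ have the coordinates $\inf\{s:\bar F_i(s)\le x_i\}$. The map $Q$ is non-increasing, and $Q(U)$ and $Q(V^{1/\theta})$ are distributed as $X$ and $X^{(\theta)}$. The set $\{x\in(0,1)^d: f(Q(x))>t\}$ becomes a lower set once we add the null set $\{x:\min_ix_i=0\}$. Thus Theorem \ref{th-index}(ii) gives (\ref{tail}). The bound for VaR follows by inversion, and that for TVaR by integration.

For optimality, let $f$ be the indicator of $\{y\in\mathbf{R}^d: y>s\}$ and $t=0$. The two probabilities in (\ref{tail}) are then $C(x)$ and $(x_1\cdots x_d)^\theta$ with $x_i=\bar F_i(s_i)$. For continuous marginals, every $x\in(0,1)^d$ arises in this way.
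\end{proof}

The next two proofs use the following observation. Taking all but one of the coordinates of $z$ negative in Definition \ref{def-lci}, and arguing as for (\ref{ratio}) and (\ref{super}), we see that an LCI copula is positive on $(0,1]^d$ and is itself an MTP$_2$ function.

\begin{proof}[Proof of Theorem \ref{th-tail}]
Conditionally on falling into $[0,\varepsilon]^d$, the vector $U$ remains LCI and $V^{1/\theta}$ still has independent coordinates. Applying Theorem \ref{th-main} to the two conditional laws shows that the supremum over $B$ equals
\[
\sup_{x\in(0,\varepsilon]^d}\frac{C(x)}{(x_1\cdots x_d)^\theta}.
\]
This is at most $\sup_{u\le\varepsilon}\Pi^*(u)/u^{d\theta}$. It is at least $\limsup_{u\downarrow 0}\Pi^*(u)/u^{d\theta}$, because $x^*(u)\in(0,\varepsilon]^d$ for all small $u$. It remains to let $\varepsilon\downarrow 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-sym}]
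Fix $x\in(0,1]^d$ and list its images under the $m$ permutations of the group, with repetitions. Replacing two vectors of the list by their coordinatewise minimum and maximum does not decrease the product of the values of $C$. Finitely many such replacements, performed as in a bubble sort, order the list in every coordinate.

By transitivity, each coordinate of the list takes each of the values $x_1,\dots,x_d$ exactly $m/d$ times, counted with multiplicity. The ordered list therefore consists of diagonal points, and $C(x)^m\le\prod_i\delta(x_i)^{m/d}$. That is,
\[
C(x)\le\prod_{i=1}^d\delta(x_i)^{1/d}.
\]
Theorem \ref{th-main} now gives the coupling. The same inequality gives $K_\theta\le\sup_u\delta(u)/u^{d\theta}$, and the reverse bound follows from $\delta\le\Pi^*$. Comparing the values of $\theta$ for which the two sides are finite yields $\kappa_L^*=\kappa_L$.
\end{proof}

\begin{proof}[Proof of equation (\ref{gauss})]
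Since $\sigma I-\Sigma$ is positive semi-definite, the Gaussian H\"older inequality of Chen et al.\ (2015) states that
\[
\EE\Big[\prod_{i=1}^d f_i(N_i)\Big]\le\prod_{i=1}^d\big(\EE[f_i(N_i)^\sigma]\big)^{1/\sigma}
\]
for all non-negative Borel functions $f_i$. With indicators of half-lines, this becomes $C(x)\le(x_1\cdots x_d)^{1/\sigma}$. Hence $\theta^*\ge 1/\sigma$.

By the Perron-Frobenius theorem, $\sigma$ has a unit eigenvector $v\ge 0$. Put $x_i=\Phi(-tv_i)$ for $t>0$, so that $x_1\cdots x_d\le e^{-t^2/2}$. Integrating the density of $N$ over the unit cube with upper corner $-tv$, we obtain
\[
C(x)\ge\exp\big\{-t^2/(2\sigma)-O(t)\big\}\quad\textrm{when}\quad t\to\infty .
\]
Therefore $K_\theta=\infty$ for every $\theta>1/\sigma$, and so $\kappa_L^*/d\le 1/\sigma$. Since $\theta^*\le\kappa_L^*/d$, equation (\ref{gauss}) follows.
\end{proof}

\end{document}
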